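# Lossless testing of treatment effects under two-phase sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A costly covariate is often measured in a subsample to check whether it explains an association seen in a large cohort. If the covariate turns out to be unrelated to treatment and outcome, the semiparametric efficiency bound for a weighted average treatment effect does not depend on the phase-2 sampling probabilities. Variance calculations then cannot say how many units to measure, or which ones.

We answer both questions in terms of the exponential rate at which a valid p-value can decrease. For the hypothesis of no treatment effect, we characterize the sampling probabilities that retain the full-cohort rate. For an unrelated covariate, it suffices to measure the observed-minus-expected excess in each cell of the phase-1 table, and no smaller sample suffices, even with sequential selection. With a binary outcome and a harmful treatment, only treated cases and untreated non-cases are measured. We also find the exact optimum at every smaller budget and bound the loss when the covariate is not unrelated. For each smooth propensity-score weight, we show that a sampling fraction proportional to the effect is lossless, and we obtain the sharp constant.

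## 1 Introduction

Large observational databases usually record treatment and outcome but omit some potential confounders. Two-phase sampling addresses this by collecting the missing variables on a subsample [1–3]. A common purpose is confirmatory: an association has been found, a particular covariate has been proposed as its explanation, and the investigator wants to rule that explanation out.

Efficiency theory for such studies is based on asymptotic variance. Wang et al. [4] treated the average treatment effect. Harada and Taguri [5] derived the efficiency bound and the optimal allocation for propensity-score-weighted average treatment effects (WATEs). Their bound is the full-data bound plus a subsampling term, and that term vanishes when the costly covariate is unrelated to treatment and outcome. Every positive sampling fraction is then fully efficient. Yet the covariate cannot be ruled out without measuring it. This paper asks how small phase 2 can be before evidence is lost.

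Several lines of work are related. Variance-optimal allocations are available for regression estimators [6], multiwave sampling [7], and complex surveys [8], but a first-order criterion cannot rank designs whose first-order variances are equal. Tao et al. [9] optimized designs for the effect of the costly covariate itself. The closest sample-size result is that of Gan et al. [10], who showed that estimation to accuracy $\Delta$ requires order $\Delta^{-2}$ confounder measurements in the worst case. Cornfield-type inequalities [11] bound the strength of a confounder that could explain an association, but not the cost of excluding it.

Our criterion is classical, as is its reduction to a game between a design and a null distribution [12–14]. Our contribution is to solve that game for two-phase causal studies.

1. For testing no treatment effect, we express the optimal exponent as a convex program and characterize the allocations that lose nothing.
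2. For an unrelated covariate, we obtain the optimal design and exponent at every budget, among all sequential designs. The smallest lossless fraction is the total variation distance between the phase-1 table and its independence fit.
3. For binary outcomes, we give a guarantee for an arbitrary covariate.
4. For one-sided hypotheses about a WATE at distance $\Delta$, we show that the smallest lossless fraction is asymptotic to an explicit multiple of $\Delta$.

## 2 Preliminaries

### 2.1 Causal Inference under Two-Phase Sampling

We follow the notation of Ref. [5]. For $n$ independent units, phase 1 records $S=(A,V,Y)$, comprising a binary treatment, inexpensive covariates, and a real outcome. The costly covariate is $W$, and $X=(V,W)$.

All variables have finite range. The outcome takes at least two values, $S$ has $K$ cells $s=(a,v,y)$, and $W\in\{1,\ldots,d\}$ with $d\ge2$. We write the true law as $P=(p,f)$, where
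$$P_{sj}=P(S=s,W=j)=p_sf_s(j),$$
and assume that every $p_s$ is positive. Other laws are written $Q=(p',f')$.

Let $\pi(x)=P(A=1\mid X=x)$, $\mu_a(x)=E[Y\mid A=a,X=x]$, and $\tau(x)=\mu_1(x)-\mu_0(x)$. Under consistency, unconfoundedness given $X$, and positivity, the WATE is
$$\tau_h=C_h^{-1}E[h\{\pi(X)\}\tau(X)],\qquad C_h=E[h\{\pi(X)\}].$$
The weights $h=1$, $\pi$, $1-\pi$, and $\pi(1-\pi)$ give the average effects in the whole, treated, untreated, and overlap populations (ATE, ATT, ATU, and ATO).

Suppose that units in cell $s$ are sampled independently with probability $q_s>0$. By Proposition 2 of Ref. [5], the efficiency bound is
$$\operatorname{Var}(\phi_F)+E\left[(q_S^{-1}-1)\operatorname{Var}(\phi_F\mid S)\right],\tag{1}$$
where the full-data efficient influence function is
$$\phi_F=C_h^{-1}\left[h(\pi)\left\{\frac A\pi-\frac{1-A}{1-\pi}\right\}(Y-\mu_A)+\{h(\pi)+h'(\pi)(A-\pi)\}(\tau-\tau_h)\right].$$

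**Definition 1.** The covariate $W$ is *inert* if it is independent of $(A,Y)$ given $V$. We then write $f_s=f_v$.

For inert $W$, the function $\phi_F$ depends only on $S$, so (1) does not depend on $q$. Inertness will be used only to evaluate power. The validity of our tests never relies on it.

A *design* selects phase-2 units one at a time. Each selection, and the decision to stop, may depend on all phase-1 data, the earlier measurements, and independent random numbers. Let $m_s$ be the number measured in cell $s$. Under $P$, a sequence of designs has

- *allocation* $q\in[0,1]^K$ if $m_s/n\to p_sq_s$ in probability for each $s$;
- *budget* $\bar q$ if $\sum_sm_s/n\le\bar q+o_p(1)$.

This covers Poisson, stratified, and multiwave sampling.

### 2.2 Error Exponents

A null hypothesis $\mathcal H$ is a nonempty set of strictly positive laws. Rejection probabilities are polynomials in the law, so a test has the same level on $\mathcal H$ and on its closure.

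**Definition 2.** The *exponent* of a class of designs at $P$ is the supremum of the $c\ge0$ for which some sequence of designs in the class admits tests of level $e^{-nc}$ whose power at $P$ is bounded away from zero.

This is the Stein exponent, or half the optimal Bahadur slope [14]. With $\mathrm{KL}$ denoting Kullback–Leibler divergence, define
$$D_q(P\|Q)=\mathrm{KL}(p\|p')+\sum_sp_sq_s\mathrm{KL}(f_s\|f'_s),$$
$$\mathcal E(q)=\inf_{Q\in\mathcal H}D_q(P\|Q),\qquad \mathcal E^*(\bar q)=\max\Big\{\mathcal E(q):\sum_sp_sq_s\le\bar q\Big\}.$$
Let $\Lambda_n$ be the observed-data log likelihood ratio of the unrestricted model against $\mathcal H$. The following lemma adapts the arguments of Chernoff [12] and Hoeffding [13].

**Lemma 1.** *Under every design and every $Q\in\mathcal H$,*
$$\Pr\nolimits_Q(\Lambda_n\ge t)\le(n+1)^{K(d+1)}e^{-t}.\tag{2}$$
*The exponent of designs with allocation $q$ is $\mathcal E(q)$, and that of designs with budget $\bar q$ is $\mathcal E^*(\bar q)$. Every smaller exponent is attained, with power tending to one, by the test calibrated through (2).*

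The function $\mathcal E$ is nondecreasing in each $q_s$. We call $q$ *lossless* if $\mathcal E(q)=\mathcal E(\mathbf 1)$, the exponent obtained by measuring everyone. All proofs are in Appendix A.

## 3 Exponent for the Hypothesis of No Effect

Until Section 5.2, $\mathcal H$ is the hypothesis that $A$ and $Y$ are independent given $X$. For a binary outcome, this is $\tau(X)\equiv0$. The closest null law to $P$ is
$$P^\dagger(a,x,y)=P(x)P(a\mid x)P(y\mid x),$$
which we write as $(p^\dagger,f^\dagger)$. Thus $\mathcal E(\mathbf 1)=\mathrm{KL}(P\|P^\dagger)$ is the conditional mutual information $I(A;Y\mid X)$.

An allocation divides the population into an unmeasured table $u_s=p_s(1-q_s)$ and a measured table $M_{sj}=p_sq_sf_s(j)$.

**Definition 3.** A *rearrangement* of $M$ is a nonnegative table $M'$ with the same $(A,X)$ and $(Y,X)$ margins as $M$.

A rearrangement exchanges treatments among measured units that have the same covariates, as in exact conditional tests [15]. With $M'_{s+}=\sum_jM'_{sj}$ and $0\log0=0$, put
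$$L(u,M')=\sum_s(u_s+M'_{s+})\log(u_s+M'_{s+})+\sum_{s,j}M'_{sj}\log\frac{M'_{sj}}{M'_{s+}}.$$
This function is convex in $M'$.

The two converses in this section use the following condition. It describes an analyst who cannot exclude in advance levels of $W$ that do not occur, such as a rare genotype.

**Condition U.** For each $v$, at least two of the $d$ levels of $W$ have probability zero given $V=v$.

**Proposition 1.** *For every $P$ and $q$,*
$$\mathcal E(q)\ge L(u,M)-\min_{M'}L(u,M'),\tag{3}$$
*where the minimum is over rearrangements of $M$. Equality holds under Condition U.*

No null law distinguishes $M$ from its rearrangements. The evidence against the null is the largest drop in the unrestricted log likelihood that a rearrangement can produce.

**Proposition 2.** *An allocation is lossless if every cell with $q_s<1$ satisfies*
$$f_s=f_s^\dagger\qquad\text{and}\qquad q_s\ge1-p_s^\dagger/p_s.\tag{4}$$
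*Under Condition U, this is also necessary.*

The first requirement says that the likelihood ratio $P/P^\dagger$ does not depend on $W$ in that cell. It parallels the condition $\operatorname{Var}(\phi_F\mid S=s)=0$ in (1). The second has no counterpart in (1): the unmeasured count must not exceed the count expected under $P^\dagger$.

## 4 Optimal Sampling Probabilities

Let $p^0(a,v,y)=p(v)p(a\mid v)p(y\mid v)$ be the independence fit of the phase-1 table, and let
$$\bar q_0=\sum_s(p_s-p^0_s)_+.$$
For inert $W$ we have $p^\dagger=p^0$ and $f^\dagger=f$, so Proposition 2 gives a lossless design with budget $\bar q_0$. We now show that this budget is minimal, without Condition U, and solve the problem below it.

Write $o_{vy}=p_{1vy}/p_{0vy}$ for the odds of treatment. Let $\mathrm{OR}=\max_{v,y,y'}o_{vy}/o_{vy'}$ be the largest stratum-specific odds ratio.

**Definition 4.** For $\lambda\ge0$, the *clipped table* $p^\lambda$ has the same $(V,Y)$ margin as $p$, with each $o_{vy}$ replaced by the nearest point of $[c_v,c_ve^\lambda]$. The constant $c_v>0$ is chosen to preserve the $(A,V)$ margin.

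The clipped table is unique and continuous in $(\lambda,p)$; see Appendix A.4. It equals $p^0$ at $\lambda=0$ and $p$ for $\lambda\ge\log\mathrm{OR}$. Similar clipping appears in Huber's least favorable distributions [16].

**Proposition 3.** *Suppose that $W$ is inert and $\bar q_0>0$.*

*(a) Let $0<\bar q\le\bar q_0$, and choose $\lambda$ such that $\sum_s(p_s-p_s^\lambda)_+=\bar q$. Then*
$$\mathcal E^*(\bar q)=I_p(A;Y\mid V)-I_{p^\lambda}(A;Y\mid V)=\mathrm{KL}(p\|p^\lambda)+\frac{\lambda\bar q}{2},\tag{5}$$
*and an optimal allocation is*
$$q_s^*=(1-p_s^\lambda/p_s)_+.\tag{6}$$

*(b) The full-cohort exponent is attainable if and only if $\bar q\ge\bar q_0$.*

*(c) As $\bar q\downarrow0$, $\mathcal E^*(\bar q)/\bar q\to\frac12\log\mathrm{OR}$. For every $n$, a level-$\alpha$ test based on at most $m$ measurements has power at most $2\alpha\,\mathrm{OR}^{m/2}$ at $P$.*

Allocation (6) depends on neither $d$ nor the distribution of $W$. It can be computed from the phase-1 counts, with no pilot sample.

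For a binary outcome and a stratum with a positive association, (6) takes equal numbers of treated cases and untreated non-cases, and nobody else. A small budget goes first to the strata with the largest odds ratios. Each cell of stratum $v$ differs from its expected value by $\pm p(v)\pi(v)\{1-\pi(v)\}\tau(v)$, so
$$\bar q_0=2E\big[\pi(1-\pi)|\tau|\big].\tag{7}$$
If the effect has constant sign, then $\bar q_0=2E[\pi(1-\pi)]\,|\tau_{\mathrm{ATO}}|$. The overlap effect therefore determines the fraction of the cohort that must be measured.

**Remark 1.** Allocation (6) leaves some cells unsampled, so it does not support the inverse-weighted estimators of Ref. [5]. Adding a small uniform sample restores sampling positivity and cannot lower the exponent.

## 5 Further Methodological Considerations

### 5.1 Covariates That Are Not Inert

Exact losslessness is a special property, but the guarantee deteriorates gradually as $W$ departs from inertness. Let $Y$ be binary, and put $e_v=|p_{1v1}-p^0_{1v1}|$. If $e_v>0$, stratum $v$ has two *excess cells* $s,s'$, in which $p$ exceeds $p^0$. Define
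$$R_v^2=\frac12\sum_j\frac{\{f_s(j)-f_{s'}(j)\}^2}{f_s(j)+f_{s'}(j)},$$
omitting terms with zero denominator. This is the proportion of variance in cell membership that $W$ explains in an equal mixture of the two cells.

**Proposition 4.** *Let $Y$ be binary.*

*(a) Let $P$ be arbitrary. In each stratum with $e_v>0$, suppose that $R_v^2<1$ and that both excess cells satisfy $p_sq_s\ge2e_v/(1-R_v^2)$. Then*
$$\mathcal E(q)\ge I(A;Y\mid V)-4\log2\sum_{v:e_v>0}e_v\frac{R_v^2}{1-R_v^2}.$$

*(b) Suppose that $W$ is inert, every $e_v$ is positive, and Poisson sampling is used with $p_sq_s>2e_v$ in all excess cells. Then $\Lambda_n$ differs from the full-cohort log likelihood ratio by $O_p(1)$.*

Both statistics in (b) are of order $n$. Thus slightly more than twice the minimal sample reproduces the full-cohort statistic up to a stochastically bounded error.

### 5.2 Weighted Treatment Effects

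We now test
$$\mathcal H_\Delta=\{Q:\tau_h(Q)\le\tau_h(P)-\Delta\},\qquad\Delta>0,$$
and write $\mathcal E_\Delta$ and $\mathcal E_\Delta^*$ for the exponents. This null allows arbitrary effect modification by $W$.

Assume that $P$ is strictly positive, that $W$ is inert, and that $h$ is positive and three times continuously differentiable on $(0,1)$. Then $\pi$, $\mu_a$, and $\tau$ depend only on $V$, and $\sigma^2=\operatorname{Var}(\phi_F)$ is positive. Define
$$\rho=\pi+\pi(1-\pi)\frac{h'(\pi)}{h(\pi)},\qquad \chi=\pi^2(1-\pi)^2\frac{h''(\pi)}{2h(\pi)}.$$
For the ATE, ATT, ATU, and ATO, $\rho$ equals $\pi$, $1$, $0$, and $1-\pi$, respectively. Next define
$$\beta_1(S)=\frac A\pi-\frac{1-A}{1-\pi},$$
$$\beta_2(S)=\left\{\frac{(1-\rho)A}{\pi}+\frac{\rho(1-A)}{1-\pi}\right\}(Y-\mu_A)-\chi\,(\tau-\tau_h)\beta_1(S).$$
With $\omega_v=p(v)h\{\pi(v)\}/C_h$, set
$$\kappa_v=\frac14\min_{t>0}\Big(E\big[\,|t\beta_1+\beta_2/t|\;\big|\;V=v\big]\Big)^2,\qquad \kappa_h=\sum_v\omega_v\kappa_v.\tag{8}$$
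The minimum is attained and positive. Let $\gamma_s$ be the value of $t\beta_1+\beta_2/t$ in cell $s$, using a minimizing $t$ for its stratum. Define the shares
$$w_s=\frac{\omega_v\kappa_v}{\kappa_h}\cdot\frac{p(s\mid v)|\gamma_s|}{E[\,|\gamma_S|\mid V=v]},\tag{9}$$
which sum to one.

**Proposition 5.** *Under these assumptions, let $\bar q_h(\Delta)=2\kappa_h\Delta/\sigma^2$. For every fixed $r>0$, as $\Delta\downarrow0$,*
$$\mathcal E^*_\Delta\{r\bar q_h(\Delta)\}=\frac{\Delta^2}{2\sigma^2}\left\{1-(1-r)_+^2+o(1)\right\}.\tag{10}$$
*If $0<\varepsilon<1$ and $(1-\varepsilon)r>1$, the allocation*
$$p_sq_s=r\bar q_h(\Delta)\{(1-\varepsilon)w_s+\varepsilon p_s\}\tag{11}$$
*satisfies $\mathcal E_\Delta(q)=\mathcal E_\Delta(\mathbf 1)$ exactly for all sufficiently small $\Delta$. Consequently, the smallest lossless budget is $\{1+o(1)\}\bar q_h(\Delta)$.*

Formula (9) takes the place of Neyman allocation when all the conditional variances in (1) vanish. It too depends only on the phase-1 law.

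The result can be read in terms of sample sizes by letting $\alpha\to0$ and then $\Delta\to0$. A fully measured cohort needs about $2\sigma^2\Delta^{-2}\log(1/\alpha)$ units to reject at level $\alpha$. Only about $4\kappa_h\Delta^{-1}\log(1/\alpha)$ of them need to be measured.

As an example, take the ATT with a binary outcome, no $V$, and $\mu_0\le1/2$. The expectation in (8) is $(2/t)E[(\mu_0+t^2-Y)_+\mid A=0]$, which is minimized at $t^2=\mu_0$. Hence $\kappa_h=4\mu_0(1-\mu_0)^2$. Treated units, untreated cases, and untreated non-cases are sampled in the proportions $1:(1-2\mu_0):2(1-\mu_0)$.

## 6 Numerical Illustration

In the right heart catheterization data analyzed in Ref. [5], 830 of 2,184 treated patients and 1,088 of 3,551 untreated patients died. We take this crude table as the phase-1 law and consider a hypothetical inert covariate. The calculation illustrates the asymptotic formulas and is not a reanalysis of the study.

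Independence predicts 730.4 treated deaths, so the excess is 99.6. The smallest lossless design measures about 100 treated patients who died and 100 untreated survivors, which is 3.5% of the cohort. Formula (5) gives the following values.

| Patients measured | 50 | 100 | 200 |
|---|---|---|---|
| Share of the full-cohort exponent | 44% | 75% | 100% |

Under Condition U, Proposition 2 shows that equal allocation to the four cells needs about 400 patients to be lossless. Simple random sampling needs about 690.

## 7 Discussion

When a costly covariate is inert, the efficiency bound assigns no cost to subsampling, whereas the error exponent has a sharp threshold. For the hypothesis of no effect, the threshold is the observed-minus-expected excess. For a WATE, it is proportional to the distance from the null. Measurements beyond the threshold do not improve the exponent, and sequential selection does not lower the threshold.

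The results have several limits. All variables have fixed finite ranges. The calibration (2) is valid in finite samples but conservative, so a sharper calibration would be needed at the sizes in Section 6. Proposition 3 is exact at every effect size, whereas Proposition 5 locates the threshold only to first order in $\Delta$ and assumes full support. Finally, rejection excludes confounding by $(V,W)$ as the explanation, and its causal interpretation still requires unconfoundedness given $X$.

## Appendix A. Proofs and Derivations

For nonnegative tables $(u,M)$ of total mass one, define
$$\ell(Q;u,M)=\sum_su_s\log p'_s+\sum_{s,j}M_{sj}\log Q_{sj}.$$
Writing $Q_{sj}=p'_sf'_s(j)$ and applying Gibbs' inequality gives $\max_Q\ell(Q;u,M)=L(u,M)$. For the tables generated by $(P,q)$,
$$D_q(P\|Q)=L(u,M)-\ell(Q;u,M).\tag{12}$$
This is continuous in $Q$ as a function with values in $[0,\infty]$. The infimum defining $\mathcal E(q)$ may therefore be taken over the closure $\overline{\mathcal H}$. For the hypothesis of no effect, $\overline{\mathcal H}$ consists of the laws whose $(A,Y)$ table has rank at most one at every $(v,j)$.

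### A.1 Proof of Lemma 1

Let $n\hat u$ and $n\hat M$ be the unmeasured and measured counts. Under any design, the probability of a data record is a factor free of $Q$ times $\exp\{n\ell(Q;\hat u,\hat M)\}$. Hence
$$\Lambda_n=n\Big\{L(\hat u,\hat M)-\max_{Q\in\overline{\mathcal H}}\ell(Q;\hat u,\hat M)\Big\}.$$
Consider a count vector with $\Lambda_n\ge t$. Its probability under $Q\in\mathcal H$ is at most $e^{-t}$ times its probability under its own unrestricted maximum likelihood estimate, and so is at most $e^{-t}$. There are at most $(n+1)^{K(d+1)}$ count vectors. This proves (2).

Selection uses only revealed values. Under $P$, the successive measurements in cell $s$ can therefore be represented as an initial segment of an i.i.d. sequence from $f_s$. By the strong law, the centered partial counts are $o(n)$ uniformly over segments of length at most $n$. Thus
$$\hat M_{sj}=(m_s/n)f_s(j)+o_p(1).\tag{13}$$

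*Attainment.* Under allocation $q$, we have $(\hat u,\hat M)\to(u,M)$ in probability. The function $L$ is continuous, $\ell$ is jointly upper semicontinuous, and $\overline{\mathcal H}$ is compact. Hence $\Lambda_n/n\ge\mathcal E(q)-o_p(1)$. For $c<\mathcal E(q)$, rejecting when $\Lambda_n\ge nc+K(d+1)\log(n+1)$ gives level $e^{-nc}$ and power tending to one. The maximum defining $\mathcal E^*$ exists because $\mathcal E$ is an infimum of affine functions, and it is attained by Poisson sampling.

*Converse.* Let $\mathcal Q$ be a single allocation or the set of allocations within the budget, and put $c_0=\max_{\mathcal Q}\mathcal E$. Fix $\varepsilon>0$. For strictly positive $Q$, the map $q\mapsto D_q(P\|Q)$ is finite and affine. By compactness, there are $Q_1,\ldots,Q_J\in\mathcal H$ such that $\min_kD_q(P\|Q_k)<c_0+\varepsilon$ on a neighborhood of $\mathcal Q$ in $\mathbb R^K$.

Put $\hat q_s=m_s/(np_s)$. This vector lies in that neighborhood with probability tending to one. By (13), the log likelihood ratio of $P$ to $Q_k$ is $nD_{\hat q}(P\|Q_k)+o_p(n)$. With probability tending to one, at least one of these $J$ log ratios is thus at most $n(c_0+2\varepsilon)$. A change of measure bounds the power of any test of level $e^{-nc}$ by
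$$Je^{n(c_0+2\varepsilon-c)}+o(1).$$
Since $\varepsilon$ is arbitrary, the power tends to zero for every $c>c_0$. ∎

### A.2 Proof of Proposition 1

For $Q\in\mathcal H$, $\log Q_{sj}$ is a function of $(a,v,j)$ plus a function of $(v,y,j)$. Every rearrangement therefore satisfies
$$\ell(Q;u,M)=\ell(Q;u,M')\le L(u,M').$$
Together with (12), this proves (3).

For the converse, we split a null law into an independent part and an unrestricted remainder, a device also used in Ref. [17]. Introduce real variables $\eta_s$ and $b_{sj}$, with $j$ restricted to the levels that occur in the stratum of $s$. Let
$$\mathcal C=\Big\{(\eta,b):\sum_se^{\eta_s}\le1,\ \ \log\sum_je^{b_{sj}}\le\eta_s\text{ for all }s\Big\},$$
which is convex. Let $\mathcal L$ be the subspace of arrays $b$ having the additive form above, and put
$$G=\sup\Big\{\sum_su_s\eta_s+\sum_{s,j}M_{sj}b_{sj}:(\eta,b)\in\mathcal C,\ b\in\mathcal L\Big\}\le0.$$

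We first show that $\max_{\overline{\mathcal H}}\ell\ge G$. Given a feasible point, increase $\eta$ until $\sum_se^{\eta_s}=1$; the objective does not decrease. Set $Q_{sj}=e^{b_{sj}}$ on the levels that occur. Under Condition U, place the remainder $e^{\eta_s}-\sum_je^{b_{sj}}$ on one unused level if $a=1$, and on another if $a=0$. All the resulting $(A,Y)$ tables have rank at most one. Thus $Q\in\overline{\mathcal H}$, and $\ell(Q;u,M)$ equals the objective.

Next we use Lagrange duality in the following form [18, Theorem 28.2]. Suppose that a subspace meets the interior of a convex set, and that a linear function has a finite supremum on their intersection. Then one can add a linear function vanishing on the subspace so that the supremum over the whole convex set has the same value.

The interior condition holds with $e^{\eta_s}=1/(2K)$ and a sufficiently negative constant $b$. Hence, for some $z\in\mathcal L^\perp$,
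$$G=\sup_{\mathcal C}\Big\{\sum_su_s\eta_s+\sum_{s,j}(M_{sj}+z_{sj})b_{sj}\Big\}.$$
Each $b_{sj}$ can tend to $-\infty$ within $\mathcal C$, so finiteness forces $M+z\ge0$. Orthogonality to $\mathcal L$ says that $z$ has zero $(A,X)$ and $(Y,X)$ margins. Thus $M+z$ is a rearrangement. Maximizing first over $b$ and then over $\eta$ gives $G=L(u,M+z)$. Therefore $\max_{\overline{\mathcal H}}\ell\ge\min_{M'}L(u,M')$, which is the reverse of (3). ∎

### A.3 Proof of Proposition 2

The chain rule gives
$$D_q(P\|P^\dagger)=I(A;Y\mid X)-\sum_su_s\mathrm{KL}(f_s\|f_s^\dagger).\tag{14}$$

Assume (4), and define
$$M'_{sj}=P^\dagger_{sj}-u_sf_s(j)=(p^\dagger_s-u_s)f^\dagger_s(j)\ge0.$$
Since $M'-M=P^\dagger-P$, this is a rearrangement, and its form shows that $L(u,M')=\ell(P^\dagger;u,M')$. Both $M$ and $M'$ are supported where $P^\dagger>0$, and $\log P^\dagger$ is additive there. Hence $\ell(P^\dagger;u,M')=\ell(P^\dagger;u,M)$. By (3), (12), and (14),
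$$\mathcal E(q)\ge D_q(P\|P^\dagger)=I(A;Y\mid X).$$

Conversely, suppose that $q$ is lossless. Then (14) forces $f_s=f_s^\dagger$ whenever $u_s>0$, and $P^\dagger$ maximizes $\ell(\cdot\,;u,M)$ over $\overline{\mathcal H}$. Under Condition U, mix $P^\dagger$ with a point mass at $(s,j_0)$, where $j_0$ is unused in that stratum. The mixture remains in $\overline{\mathcal H}$. The derivative of $\ell$ at zero mixing weight is $u_s/p_s^\dagger-1$, so $u_s\le p_s^\dagger$. ∎

### A.4 Proof of Proposition 3

*The clipped table.* Each clipped treatment probability is continuous and nondecreasing in $c_v$, with limits zero and one. Some $c_v$ therefore preserves the treated mass, and all such choices give the same table. Any such $c_v$ lies in $[e^{-\lambda}\min_yo_{vy},\max_yo_{vy}]$. Uniqueness and compactness give continuity in $(\lambda,p)$. In particular, the $\lambda$ in part (a) exists.

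*Lower bound.* Under (6), $u=\min(p,p^\lambda)$ and $M_{sj}=(p_s-p_s^\lambda)_+f_v(j)$. Take
$$M'_{sj}=(p_s^\lambda-p_s)_+f_v(j).$$
This is a rearrangement because $p$ and $p^\lambda$ have the same $(A,V)$ and $(Y,V)$ margins. The terms of $L$ involving $f_v$ cancel, so (3) gives
$$\mathcal E(q^*)\ge\sum_sp_s\log p_s-\sum_sp_s^\lambda\log p_s^\lambda.$$
Because the margins agree, the right side is the difference of mutual informations in (5). With $o^\lambda_{vy}$ denoting the clipped odds, it also equals
$$\mathrm{KL}(p\|p^\lambda)+\sum_{v,y}(p_{1vy}-p^\lambda_{1vy})\log o^\lambda_{vy}.$$
In each stratum, the differences $p_{1vy}-p^\lambda_{1vy}$ sum to zero. They are positive only where $o^\lambda_{vy}=c_ve^\lambda$, and negative only where $o^\lambda_{vy}=c_v$. Their positive parts total $\bar q/2$ over all strata. The last sum is therefore $\lambda\bar q/2$.

*Upper bound.* We construct two null laws such that no design can be effective against both. Fix a stratum and write $f=f_v$. There are probability vectors $g_1,g_2$ satisfying
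$$g_1(j)g_2(j)=e^{-\lambda}f(j)^2\qquad\text{for all }j.\tag{15}$$
If $f$ has at least two atoms, take $g_1\propto fe^{t\psi}$ and $g_2\propto fe^{-t\psi}$, with $\psi$ nonconstant on the support of $f$. The product of the normalizing constants varies continuously from one to infinity, so it equals $e^\lambda$ for some $t\ge0$. If $f$ is a point mass, take $g_2=f$ and obtain $g_1$ by moving mass $1-e^{-\lambda}$ to another level.

The clipped odds lie in $[c_v,c_ve^\lambda]$, so there are $b_y,b'_y\ge0$ with
$$(p^\lambda_{1vy},p^\lambda_{0vy})=b_y(c_ve^\lambda,1)+b'_y(c_v,1).$$
Define
$$(Q^1_{1vyj},Q^1_{0vyj})=b_y\big(c_ve^\lambda g_1(j),\,f(j)\big)+b'_y\big(c_vf(j),\,g_2(j)\big),$$
and define $Q^2$ by interchanging $g_1$ and $g_2$ in every stratum. By (15), the two vectors on the right are linearly dependent, and they do not depend on $y$. Hence $Q^1,Q^2\in\overline{\mathcal H}$. Both have phase-1 law $p^\lambda$.

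In any cell, the conditional laws of $W$ under $Q^1$ and $Q^2$ are, in some order, $(1-t)f+tg_1$ and $(1-t)f+tg_2$, with a common $t\in[0,1]$. On the support of $f$, the weighted arithmetic–geometric mean inequality gives
$$\{(1-t)f+tg_1\}\{(1-t)f+tg_2\}\ge f^{2-2t}(g_1g_2)^t\ge e^{-\lambda}f^2.\tag{16}$$
Taking logarithms and averaging, every allocation satisfies
$$\mathcal E(q)\le\tfrac12\{D_q(P\|Q^1)+D_q(P\|Q^2)\}\le\mathrm{KL}(p\|p^\lambda)+\frac\lambda2\sum_sp_sq_s.\tag{17}$$
This proves (a).

*Part (b).* Inertness gives $\mathcal E(\mathbf 1)=I_p(A;Y\mid V)$. At $\bar q=\bar q_0$, take $\lambda=0$ in (5). If $0<\bar q<\bar q_0$, then $p^\lambda\ne p^0$, so the loss $I_{p^\lambda}(A;Y\mid V)=\mathrm{KL}(p^\lambda\|p^0)$ is positive. Monotonicity covers the remaining budgets.

*Part (c).* The construction of $Q^1,Q^2$ applies to every $\lambda\ge0$. At $\lambda=\log\mathrm{OR}$ we have $p^\lambda=p$, and (17) gives $\mathcal E^*(\bar q)\le\frac12\bar q\log\mathrm{OR}$. The function $\sum_s(p_s-p_s^\lambda)_+$ is continuous and is positive exactly when $\lambda<\log\mathrm{OR}$. The $\lambda$ in (a) therefore tends to $\log\mathrm{OR}$ as $\bar q\downarrow0$, and (5) gives the matching lower bound.

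For the power bound, again take $\lambda=\log\mathrm{OR}$. By (16), on every record possible under $P$, the product of the likelihood ratios of $P$ to $Q^1$ and to $Q^2$ is at most $\mathrm{OR}^m$. One of them is at most $\mathrm{OR}^{m/2}$. Hence
$$\Pr\nolimits_P(\text{reject})\le\mathrm{OR}^{m/2}\sum_{k=1}^2\Pr\nolimits_{Q^k}(\text{reject})\le2\alpha\,\mathrm{OR}^{m/2}.\qquad∎$$

### A.5 Proof of Proposition 4

*Part (a).* By monotonicity, we may assume that each excess cell has sampled mass exactly $z_v=2e_v/(1-R_v^2)$, and that no other cell is sampled. Relabel $Y$ within strata so that the excess cells are those with $A=Y$.

Let $M'$ be the rearrangement that makes $A$ and $Y$ independent at each $(v,j)$. It gives each of the two other cells in stratum $v$ the mass
$$z_v\sum_j\frac{f_s(j)f_{s'}(j)}{f_s(j)+f_{s'}(j)}=\frac{z_v(1-R_v^2)}2=e_v.$$
Thus $u_s+M'_{s+}=p^0_s$, and the first sums in $L(u,M)$ and $L(u,M')$ differ by $I(A;Y\mid V)$.

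Normalize $M$ and $M'$ within stratum $v$, where each has mass $2z_v$. They have the same $W$ margin, so this stratum contributes
$$2z_v\{I_M(W;A,Y)-I_{M'}(W;A,Y)\}$$
to the difference of the second sums. Under $M$ we have $A=Y$, and so $I_M(W;A,Y)=I_M(W;A)=I_M(W;Y)=:J$. Under $M'$, conditional independence and the preserved margins give
$$I_{M'}(W;A,Y)\le I_{M'}(W;A)+I_{M'}(W;Y)=2J.$$
The contribution is therefore at least $-2z_vJ$.

Put $T=(f_s-f_{s'})/(f_s+f_{s'})$. Under $(f_s+f_{s'})/2$ we have $E[T^2]=R_v^2$, and the series for binary entropy gives
$$J=E\sum_{k\ge1}\frac{T^{2k}}{2k(2k-1)}\le R_v^2\log2.$$
Summing over strata and applying (3) proves (a).

*Part (b).* Let hats denote empirical quantities. The ratio $\Lambda_n/n$ is $\mathcal E$ evaluated at $(\hat p,\hat f)$ and the realized sampling fractions, with $\hat f_s$ arbitrary in unsampled cells. Inertness gives $\hat R_v^2=O_p(n^{-1})$. Part (a) thus applies with probability tending to one, and yields $\Lambda_n\ge n\hat I(A;Y\mid V)-O_p(1)$. Comparison with the null law $(\hat p^0,f_v)$ gives
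$$\Lambda_n\le n\hat I(A;Y\mid V)+\sum_sm_s\mathrm{KL}(\hat f_s\|f_v)=n\hat I(A;Y\mid V)+O_p(1).$$
By the chain rule, the full-cohort statistic is
$$n\hat I(A;Y\mid V)+n\hat I(A;W\mid V,Y)-n\hat I(A;W\mid V).$$
The last two terms are multinomial log likelihood ratios for true hypotheses, and are therefore $O_p(1)$. ∎

### A.6 Proof of Proposition 5

*Step 1: expansion of the confounding bias.* Parametrize laws near $P$ by $p'$ and
$$f'_s(j)=f_v(j)\{1+\xi_s(j)\},\qquad\sum_jf_v(j)\xi_s(j)=0.$$
Write $\|\xi_s\|^2=\sum_jf_v(j)\xi_s(j)^2$ and $\|\xi\|=\max_s\|\xi_s\|$. Let $\theta(p')$ be the WATE at $(p',0)$, and let $b(p',\xi)=\theta(p')-\tau_h(Q)$. With $\phi_s$ denoting the value of $\phi_F$ in cell $s$,
$$\theta(p')=\tau_h+\sum_s\phi_s(p'_s-p_s)+O(\|p'-p\|^2).\tag{18}$$

First take $p'=p$ and fix $(v,j)$. Put
$$\bar\xi_a=E[\xi_S(j)\mid A=a,V=v],\qquad\nu_a=E[(Y-\mu_a)\xi_S(j)\mid A=a,V=v].$$
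Under $Q$, the mass of arm $a$ at $(v,j)$ is multiplied by $1+\bar\xi_a$, and its outcome mean becomes $\mu_a+\nu_a/(1+\bar\xi_a)$. By Taylor expansion, the $h$-weighted mass of $(v,j)$ is multiplied by
$$1+\rho\bar\xi_1+(1-\rho)\bar\xi_0+\chi(\bar\xi_1-\bar\xi_0)^2+O(\|\xi\|^3).$$
Multiply this factor by the new conditional effect minus $\tau_h$, and sum with weights $\omega_vf_v(j)$. The constant terms cancel by the definition of $\tau_h$. The linear terms cancel because each $\xi_s$ has mean zero. The quadratic term at $(v,j)$ is
$$-(\bar\xi_1-\bar\xi_0)\{(1-\rho)\nu_1+\rho\nu_0-\chi(\tau-\tau_h)(\bar\xi_1-\bar\xi_0)\}.$$
The normalizing constant changes by $O(\|\xi\|^2)$. Hence the quadratic part of $b(p,\xi)$ is
$$B(\xi)=\sum_v\omega_v\sum_jf_v(j)\,E[\beta_1\xi_S(j)\mid v]\,E[\beta_2\xi_S(j)\mid v].$$
The same calculation applies at every nearby $p'$, with coefficients that are continuously differentiable in $p'$. Therefore
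$$b(p',\xi)=B(\xi)+O(\|\xi\|^3+\|p'-p\|\,\|\xi\|^2).\tag{19}$$
We also have $\mathrm{KL}(f_v\|f'_s)=\{\tfrac12+O(\|\xi\|)\}\|\xi_s\|^2$.

*Step 2: the constant $\kappa_v$.* In stratum $v$, consider
$$\mathcal Z=\{(E[\beta_1\zeta_S\mid v],E[\beta_2\zeta_S\mid v]):\max_s|\zeta_s|\le1\}.$$
This set is compact, convex, and symmetric. The function $\beta_1$ is nonzero and constant within arms, whereas $\beta_2$ varies within at least one arm. They are thus linearly independent, and $\mathcal Z$ has nonempty interior.

The product $z_1z_2$ has a maximum $k>0$ on $\mathcal Z$, attained at a point with $z_1^*,z_2^*>0$. For every $t>0$,
$$E[\,|t\beta_1+\beta_2/t|\mid v]=\max_{\mathcal Z}(tz_1+z_2/t)\ge2\sqrt k.$$
The first-order condition at $z^*$ gives $z_2^*z_1+z_1^*z_2\le2k$ on $\mathcal Z$. Equality therefore holds above at $t=(z_2^*/z_1^*)^{1/2}$, and $\kappa_v=k$. In particular, some $\zeta^*\in[-1,1]^K$ satisfies
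$$E[\beta_1\zeta_S^*\mid v]\,E[\beta_2\zeta_S^*\mid v]=\kappa_v\qquad\text{for every }v.\tag{20}$$
On the other hand, $4z_1z_2\le(tz_1+z_2/t)^2$ and the Cauchy–Schwarz inequality give
$$B(\xi)\le\frac14\sum_v\omega_vE[\,|\gamma_S|\mid v]\,E[\,|\gamma_S|\,\|\xi_S\|^2\mid v]=\kappa_h\sum_sw_s\|\xi_s\|^2.\tag{21}$$

*Step 3: upper bound in (10).* Let $r\le1$. Choose $\psi_v$ with mean zero and variance one under $f_v$, and set
$$\xi_s(j)=\{(1-r)\Delta/\kappa_h\}^{1/2}\zeta^*_s\psi_v(j),\qquad p'_s=p_s\{1-(r\Delta+\Delta^{5/4})\phi_s/\sigma^2\}.$$
By (18)–(20), $\tau_h(Q)=\tau_h-\Delta-\Delta^{5/4}+O(\Delta^{3/2})$. Thus $Q\in\mathcal H_\Delta$ for small $\Delta$. Uniformly over allocations with budget $r\bar q_h(\Delta)$,
$$D_q(P\|Q)\le\frac{r^2\Delta^2}{2\sigma^2}+r\bar q_h(\Delta)\frac{(1-r)\Delta}{2\kappa_h}+o(\Delta^2)=\frac{(2r-r^2)\Delta^2}{2\sigma^2}+o(\Delta^2).$$
At $r=1$ we have $\xi=0$, so this bound holds for every allocation. In particular,
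$$\mathcal E_\Delta(\mathbf 1)\le\frac{\Delta^2}{2\sigma^2}+o(\Delta^2),\tag{22}$$
which covers $r>1$.

*Step 4: lower bound in (10).* Fix $r>0$ and $\varepsilon\in(0,1)$, and put $r'=(1-\varepsilon)r$. Use allocation (11), which is feasible for small $\Delta$. By (22), it suffices to consider $Q\in\mathcal H_\Delta$ with $D_q(P\|Q)\le\Delta^2/\sigma^2$. All error terms below are uniform over these laws.

Every $p_sq_s$ is of exact order $\Delta$. Pinsker's inequality therefore gives $\|p'-p\|=O(\Delta)$ and $\|\xi\|=O(\Delta^{1/2})$. Put $g=\tau_h-\theta(p')$, so that $g=O(\Delta)$. Membership in $\mathcal H_\Delta$ means that $b\ge\Delta-g$. The remainder in (19) is $o(\|\xi\|^2)$, so (19) and (21) yield
$$\sum_sp_sq_s\mathrm{KL}(f_v\|f'_s)\ge\{r'-o(1)\}\frac{\Delta(\Delta-g)_+}{\sigma^2}.\tag{23}$$
By (18) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(p\|p')=\frac12\sum_s\frac{(p'_s-p_s)^2}{p_s}+O(\Delta^3)\ge\frac{g^2}{2\sigma^2}-O(\Delta^3).$$
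The minimum of $g^2+2r'\Delta(\Delta-g)_+$ over $g$ is $\Delta^2\{1-(1-r')_+^2\}$. Adding the two bounds, and letting $\Delta\downarrow0$ and then $\varepsilon\downarrow0$, proves (10).

*Step 5: exact losslessness.* Suppose that $r'>1$, and let $Q$ be as in Step 4. We show that $D_q(P\|Q)\ge\mathcal E_\Delta(\mathbf 1)$. If $g\ge\Delta$, then the law $(p',0)$ belongs to $\mathcal H_\Delta$, and the claim follows.

If $g<\Delta$, consider the path $p_s(t)=p'_s-tp_s\phi_s$. While $t=O(\Delta)$, the derivative of $\theta\{p(t)\}$ is $-\sigma^2+O(\Delta)$. The path thus reaches $\theta=\tau_h-\Delta$ at
$$t_0=\{1+O(\Delta)\}(\Delta-g)/\sigma^2.$$
For $0\le t\le t_0$, equation (18) and $\sum_sp_s\phi_s=0$ give
$$\frac d{dt}\mathrm{KL}\{p\|p(t)\}=\sum_s\frac{p_s^2\phi_s}{p_s(t)}=\tau_h-\theta\{p(t)\}+O(\Delta^2)\le\Delta+O(\Delta^2).$$
The law $(p(t_0),0)$ belongs to $\mathcal H_\Delta$. Therefore
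$$\mathcal E_\Delta(\mathbf 1)\le\mathrm{KL}\{p\|p(t_0)\}\le\mathrm{KL}(p\|p')+\{1+O(\Delta)\}\frac{\Delta(\Delta-g)}{\sigma^2}\le D_q(P\|Q)$$
for small $\Delta$, where the last step uses (23) and $r'>1$. Taking the infimum over $Q$ gives $\mathcal E_\Delta(q)=\mathcal E_\Delta(\mathbf 1)$.

For each fixed $r<1$, formula (10) rules out losslessness when $\Delta$ is small. The smallest lossless budget is therefore $\{1+o(1)\}\bar q_h(\Delta)$. ∎
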